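\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[nohead]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Fads Among Mutual Observers: A Sharp Threshold for Equilibrium in the Hipster Game on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\Large Abstract}\vspace{1mm}
People who want to resemble their neighbors without duplicating them may never settle on a style. Golman, Jain and Saraf proved that some \emph{directed} network has no pure Nash equilibrium whenever the weight $\lambda$ on uniqueness exceeds one. We determine exactly when this can happen on an \emph{undirected} network. If identities lie in $\{0,\dots,L\}^d$ and there are at least five of them, some undirected network has no pure equilibrium if and only if $0<\lambda<dL^2-1$. We also find the exact threshold for each of the four smaller identity spaces. At or above the threshold, random better-reply dynamics converge almost surely on every undirected network. For each fixed identity space and each positive $\lambda$ below the threshold, deciding whether a pure equilibrium exists is NP-complete. Our general constructions are large, but for $\lambda=1.5$, $d=1$ and $L\ge5$, an explicit network of 66 people has no pure equilibrium.

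\vspace{4mm}
\noindent{\bfseries Keywords}: Conformity $|$ Games on Social Networks $|$ Pure Nash Equilibrium $|$ Reciprocity $|$ Uniqueness

\section*{Introduction}
A style that attracts imitators can lose its appeal to the person who introduced it. When she moves on and the imitators follow, the process starts again. This is easy to picture when attention flows one way, as it does from fans to celebrities. Can it go on forever among people who have the same preferences and whose ties are all reciprocal?

Golman, Jain and Saraf (2019) introduced a game in which this question can be posed; an expanded version of their study appeared as Golman et al.\ (2022). Each person pays for her distance from the average identity of her neighbors, and pays a further $\lambda$ for each neighbor whose identity equals hers. They proved that better-reply dynamics converge in a well-mixed population. They also proved that a directed triangle has no pure equilibrium when $\lambda>1$. In their 2019 simulations, $99.9\%$ of trials on directed networks failed to converge, whereas $98.7\%$ converged once the ties were made reciprocal. They suggested that directed connections are an important source of non-convergence.

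Related games point the same way. Pure anti-coordination always has a pure equilibrium on undirected graphs, while existence is NP-complete to decide on directed graphs (Kun, Powers and Reyzin, 2013). Equilibria can fail to exist on undirected graphs when conformists are mixed with rebels. Existence is then NP-complete to decide (Cao and Yang, 2014), and in models that also contain stubborn agents it fails on broad classes of large random networks (Cao, S\'anchez and Zhang, 2026; Pei, Cao and Zhang, 2026). These undirected examples give different people opposing preferences. Dyer and Mohanaraj (2011) study identical players who play a fixed game along each edge, and obtain convergence for symmetrizable payoffs and hardness for zero-sum payoffs. Neither result applies in general here, because the relative weight of the two motives on an edge depends on the degree of the person evaluating it.

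Here we settle the undirected existence question for every value of the model's parameters. We identify a threshold $\lambda^*$ such that some undirected network has no pure equilibrium exactly when $0<\lambda<\lambda^*$. This strengthens the non-convergence theorem of Golman, Jain and Saraf by imposing reciprocity, over the largest range in which that is possible. For the 200 identities used in their simulations, $\lambda^*=39{,}600$. Throughout the same range, recognizing the networks that have a pure equilibrium is NP-complete.

\section*{Model 1: Identity Expression in Undirected Networks}
Fix integers $d,L\ge1$ and a real number $\lambda\ge0$. The identity space is $S=\{0,\dots,L\}^d$, a translate of the space $\{a..b\}^d$ in the original model. It has $M=(L+1)^d$ elements and squared diameter $D=dL^2$.

An \emph{undirected network} is a finite simple graph without isolated vertices. Person $i$ has neighbor set $\eta(i)$ and degree $k_i$, and chooses $x_i\in S$. Write $\mu_i$ for the mean identity of her neighbors and $n_i(x)$ for the number of them who use $x$. Her cost, or negative utility, from choosing $x$ is
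\begin{equation}\label{cost}
c_i(x)=\|x-\mu_i\|^2+\lambda\, n_i(x).
\end{equation}
A \emph{better reply} is a switch that strictly lowers the switcher's cost. An \emph{equilibrium} always means a pure strategy Nash equilibrium, that is, a profile with no better reply.

\begin{definition}[Random better-reply dynamics]
At each step one person considers one identity, and adopts it exactly when it is a better reply. For some fixed $\varepsilon>0$, every person--identity pair has probability at least $\varepsilon$ of being considered, whatever the history.
\end{definition}

Our results are stated in terms of the threshold
\[
\lambda^*=\begin{cases}
1 & \text{if } S=\{0,1\},\\
3/2 & \text{if } S=\{0,1,2\},\\
4 & \text{if } S=\{0,1,2,3\},\\
dL^2-1 & \text{otherwise.}
\end{cases}
\]

\section*{Results: Convergence in Undirected Networks}
\begin{theorem}\label{conv}
If $\lambda=0$ or $\lambda\ge\lambda^*$, then from every profile on every undirected network, some finite sequence of better replies reaches an equilibrium. In particular, random better-reply dynamics converge almost surely. Moreover, all sequences of better replies on all undirected networks are finite if and only if $\lambda=0$ or $\lambda\ge D$.
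\end{theorem}

The proof is in the Supplementary Materials (SM). It rests on Lemma~\ref{safe}, which shows that for $\lambda\ge\lambda^*$, anyone who has a better reply has one that lowers a lexicographic potential. To show that the threshold cannot be reduced, we pass through a model in which some identities are held fixed.

\section*{Model 2: Identity Expression with Fixed Neighbors}
A \emph{module} is a finite simple graph with three kinds of vertices. \emph{Interior people} have the costs in Equation~\eqref{cost}. \emph{Anchors} carry fixed identities, which we call their labels. \emph{Ports} have identities supplied from outside. Every edge has an interior endpoint, and every interior person has a neighbor.

Given port identities $z$, a \emph{solution} assigns identities to the interior people so that none has a better reply. If a solution exists, the module is \emph{solvable at} $z$. A module with no anchors and no ports is an undirected network, and its solutions are its equilibria.

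\begin{definition}[Entourage]
Let $s\ne s'$ be identities. An entourage for $s,s'$ is a module with one port that has exactly one solution when the port uses $s$ and exactly one when it uses $s'$, such that
\[
\#\{\text{neighbors of the port using }s\}-\#\{\text{neighbors of the port using }s'\}
\]
is strictly larger in the first solution than in the second.
\end{definition}

On balance, an entourage follows the person at its port. The definition is symmetric in $s$ and $s'$.

\section*{Results: Non-Convergence in Undirected Networks}
\begin{theorem}\label{main}
For every $d,L\ge1$ and $\lambda\ge0$, there is a connected undirected network with no equilibrium if and only if $0<\lambda<\lambda^*$.
\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{conv}. Let $0<\lambda<\lambda^*$. Lemma~\ref{ent} in the SM constructs an entourage. Lemma~\ref{test} surrounds one person with copies of it, so that she always wants to leave her current identity. This gives an unsolvable module with no ports. Lemma~\ref{remove} turns it into an unsolvable module with neither ports nor anchors. Some connected component of this network has no equilibrium.
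\end{proof}

On such a network, somebody wants to switch at every profile, so dynamics that keep offering people their best replies never come to rest. The general construction uses very many people. At the parameters of the original simulations ($\lambda=1.5$, $d=1$, $L=199$), a small network is enough.

\begin{theorem}\label{small}
Let $\lambda=3/2$, $d=1$ and $L\ge5$. Take 13 disjoint cliques of five people, and join one further person, the hub, to all of their members. This network of 66 people has no equilibrium.
\end{theorem}
\begin{proof}
Suppose there is an equilibrium, and translate identities so that the hub uses $0$. Fix one clique. Let $T$ be the sum of its members' identities, and let $m_y$ count the users of $y$ among its members and the hub. A member who moves from $x$ to $y\neq x$ changes her cost by $Q(x,y)/5$, where
\[
Q(x,y)=(y-x)(7x+5y-2T)+7.5\,(m_y-m_x+1).
\]
Since $Q(x,y)+Q(y,x)=15-2(x-y)^2$, any two members are within distance $2$.

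We claim that some member uses $0$. Suppose not. If members lie on both sides of $0$, they all use $\pm1$. By reflection assume $m_1\ge3$. Since $T\le5$, we get $Q(1,0)\le3-7.5<0$, a contradiction.

Otherwise, by reflection, the members use $\ell,\ell+1,\ell+2$ with multiplicities $\alpha\ge1,\beta,\gamma$, where $\ell\ge1$ and $\alpha+\beta+\gamma=5$. The identity $\ell-1$ is available, and $m_{\ell-1}\le1$. Substituting $T=5\ell+\beta+2\gamma$ and using $\ell\ge1$ gives a better reply in every case:
\[
\begin{array}{l|l}
\text{Case}&\text{Better reply}\\\hline
\gamma=0,\ \beta\le2 & Q(\ell,\ell-1)\le 9.5\beta-19.5<0\\
\gamma=0,\ \beta\ge3 & Q(\ell+1,\ell-1)\le 7-3.5\beta<0\\
\gamma\ge1,\ \alpha\le\gamma+1 & Q(\ell+2,\ell)\le 3.5(\alpha-\gamma)-4.5<0\\
\gamma=1,\ \alpha\ge3 & Q(\ell+2,\ell-1)\le 6\beta-13.5<0.
\end{array}
\]
This proves the claim.

Thus at least 13 neighbors of the hub use $0$, all her neighbors lie in $[-2,2]$, and their mean has absolute value at most $8/5$. Since $L\ge5$, one of $\pm3$ is available. Moving there changes her cost by at most $9+6\cdot\frac85-13\cdot\frac32<0$, a contradiction.
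\end{proof}

The threshold also governs how hard it is to tell whether a given network has an equilibrium.

\begin{theorem}\label{hard}
Fix $d,L\ge1$ and $0<\lambda<\lambda^*$. There is a constant $\Delta=\Delta(d,L,\lambda)$ such that it is NP-complete to decide whether an undirected network of maximum degree at most $\Delta$ has an equilibrium.
\end{theorem}

The proof is in the SM. For every other $\lambda\ge0$, the answer is always yes by Theorem~\ref{conv}.

\section*{Discussion}
Perpetual change in this game requires neither one-way observation nor differences in taste. Differences in degree suffice. Up to a term she does not control, person $i$ minimizes
\[
\sum_{j\in\eta(i)}\bigl(\|x_i-x_j\|^2+\lambda k_i\,\mathbf 1[x_i=x_j]\bigr).
\]
If all degrees are equal, the two ends of each edge evaluate it alike, and the game has a potential. Otherwise the better-connected end gives more weight to being copied. In Theorem~\ref{small}, each small group ends up imitating the hub, and together the groups drive her away.

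Our non-existence results concern the worst case. They are consistent with the frequent convergence seen in simulations on undirected networks, and they do not say how often equilibria are absent in realistic ones. That question remains open, as does the size of the smallest network without an equilibrium.

\section*{Materials and Methods}
\subsection*{The Cited Results}
The proofs use no computation and rely on two outside results. The first is Hall's (1935) theorem: a finite family of sets has distinct representatives if, for every $j$, any $j$ of the sets have at least $j$ elements in their union. The second concerns Exact Cover by 3-Sets, which asks whether a given family of three-element sets has a subfamily that partitions the ground set. This problem is NP-complete even if each element lies in at most three sets (Garey and Johnson, 1979, problem SP2).

\subsection*{The Techniques}
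The convergence proof builds on the potential method of Monderer and Shapley (1996). Ruling out an action by attaching many neighbors who use it is a familiar device, found for example in Kun, Powers and Reyzin (2013). Anchors play the role of the stubborn agents of Pei, Cao and Zhang (2026), although our final networks contain none. Their removal adapts two known ideas: sparse random hypergraphs that defeat every coloring (Erd\H{o}s and Hajnal, 1966), and the elimination of constants up to symmetry in constraint satisfaction (Bulatov, Jeavons and Krokhin, 2005).

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bulatov, A., Jeavons, P., and Krokhin, A. (2005). Classifying the complexity of constraints using finite algebras. \emph{SIAM Journal on Computing}, 34:720--742.
\item Cao, W., S\'anchez, A., and Zhang, B. (2026). Network games with heterogeneous players. arXiv:2607.05932.
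\item Cao, Z. and Yang, X. (2014). The fashion game: Network extension of Matching Pennies. \emph{Theoretical Computer Science}, 540--541:169--181.
\item Dyer, M. and Mohanaraj, V. (2011). Pairwise-interaction games. \emph{Proceedings of ICALP}.
\item Erd\H{o}s, P. and Hajnal, A. (1966). On chromatic number of graphs and set-systems. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 17:61--99.
\item Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.
\item Golman, R., Bugbee, E. H., Jain, A., and Saraf, S. (2022). Hipsters and the cool: A game theoretic analysis of identity expression, trends, and fads. \emph{Psychological Review}, 129:4--17.
\item Golman, R., Jain, A., and Saraf, S. (2019). Hipsters and the cool: A game theoretic analysis of social identity, trends and fads. arXiv:1910.13385.
\item Hall, P. (1935). On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30.
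\item Kun, J., Powers, B., and Reyzin, L. (2013). Anti-coordination games and stable graph colorings. arXiv:1308.3258.
\item Monderer, D. and Shapley, L. S. (1996). Potential games. \emph{Games and Economic Behavior}, 14:124--143.
\item Pei, S., Cao, W., and Zhang, B. (2026). Equilibria in heterogeneous multi-strategy network games. arXiv:2607.10997.
\end{list}

\appendix
\section*{Supplementary Materials}
\subsection*{Formal Definitions}
Expanding the squares in Equation~\eqref{cost} gives
\begin{equation}\label{diff}
c_i(x)-c_i(x')=\lambda\bigl(n_i(x)-n_i(x')\bigr)+\frac1{k_i}\sum_{j\in\eta(i)}\bigl(\|x-x_j\|^2-\|x'-x_j\|^2\bigr).
\end{equation}
In the remaining definitions and in all lemmas, $\lambda>0$. Put $R=\lfloor D/\lambda\rfloor+1$. The distance term in Equation~\eqref{cost} lies in $[0,D]$, so
\begin{equation}\label{block}
n_i(x)\ge n_i(x')+R\quad\Longrightarrow\quad c_i(x)>c_i(x').
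\end{equation}

To give person $i$ \emph{ballast of size} $B\ge R$, add a complete $M$-partite graph of new interior people, with $B$ in each part, and join $i$ to everyone outside the first part. In its \emph{resting state}, the first part uses $x_i$ and the other parts use the other identities, one each. By \eqref{block}, everyone in the ballast then best replies. The resting ballast adds $B$ to $n_i(x)$ for each $x\ne x_i$, and adds nothing to $n_i(x_i)$.

Let $h:S\to\{0,1\}$ be the indicator of $\{0,L\}$ if $d=1$, $L\in\{2,3\}$ and $\lambda<D$. Otherwise let $h=0$. A switch by $i$ from $x$ to $x'$ is \emph{safe} if $n_i(x')+h(x')\le n_i(x)+h(x)$. With $ij$ ranging over edges, define
\[
P_1=\sum_{ij}\mathbf 1[x_i=x_j]+\sum_i h(x_i),\qquad
P_2=\sum_{ij}\|x_i-x_j\|^2-\lambda\sum_i k_i\,h(x_i).
\]

\subsection*{Supplementary Results and Proofs}
\begin{lemma}\label{safe}
On an undirected network, every safe better reply lowers $(P_1,P_2)$ lexicographically. If $\lambda\ge D$, every better reply is safe. If $\lambda\ge\lambda^*$, anyone who has a better reply has a safe one.
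\end{lemma}
\begin{proof}
Consider a better reply from $x$ to $x'$, and drop the subscript $i$. Put
\[
r=n(x')-n(x),\qquad f(y)=\|x-y\|^2-\|x'-y\|^2,\qquad W=\sum_{j\in\eta(i)}f(x_j).
\]
By \eqref{diff},
\begin{equation}\label{better}
W>\lambda rk.
\end{equation}
The switch changes $P_1$ by $r+h(x')-h(x)$, which is nonpositive if the switch is safe. If this change is zero, $P_2$ changes by $-W+\lambda rk<0$. This proves the first assertion. Since $f\le D$, the condition $\lambda\ge D$ forces $r\le0$, which proves the second.

Now let $\lambda^*\le\lambda<D$, so that $D\ge2$, and suppose the switch is unsafe.

\emph{Case 1: $h=0$.} Here $\lambda\ge D-1$ and $r\ge1$. Since $f\le D\le2\lambda$, inequality \eqref{better} gives $r=1$. Since $f$ is integer-valued, it also gives $f(x_j)=D$ for some neighbor $j$. Hence $x$ and $x'$ are opposite corners of $S$. Reflect coordinates so that $x'=0$. Then $f(y)=D-2L\sum_l y_l$, so $f(x')=D$, $f(x)=-D$, and $f\le D-2$ elsewhere. If $n'$ neighbors use neither $x$ nor $x'$, then
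\[
0<W-(D-1)k\le 1-(2D-2)\,n(x)-n'.
\]
Thus $n(x)=n'=0$, and the person has a single neighbor, who uses $x'$. Moving to an identity at distance $1$ from $x'$ is safe and lowers her cost from $D$ to $1$.

\emph{Case 2: $d=1$ and $L\in\{2,3\}$.} Here $2\lambda\ge D-1$. By reflection assume $x'<x$. There are four possibilities.
\begin{enumerate}
\item[(a)] $0<x'<x=L$. Then $r\ge2$ and $f\le D-1\le2\lambda$, contradicting \eqref{better}.
\item[(b)] $0<x'<x<L$. Then $L=3$, $r\ge1$ and $f\le3<\lambda$, contradicting \eqref{better}.
\item[(c)] $0=x'<x<L$. Then $r\ge0$, and $f(y)=x(x-2y)\le0$ for $y\ge1$. Hence $W\le x^2r\le\lambda rk$, contradicting \eqref{better}.
\item[(d)] $x'=0$ and $x=L$. Then $r\ge1$, so $W>0$ and $\mu<L/2$.
\end{enumerate}
In case (d) it suffices to show that $L-1$ is a better reply, since (a) then shows that it is safe. If no neighbor uses $L-1$, this follows from $\mu<L/2$. Otherwise $k\ge r+1\ge2$. For $L=2$ we have $W=4r$, so \eqref{better} gives $k=2$. The neighbors use $0$ and $1$, and $c(1)=c(0)<c(2)$. For $L=3$,
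\[
W=9r+3n(1)-3n(2)\le6r+3k-6=4rk-(4r-3)(k-2)-2r<\lambda rk,
\]
contradicting \eqref{better}.
\end{proof}

\begin{lemma}[Switches]\label{switch}
Let $s\ne s'$ be identities and $\theta$ an integer. Given a person with finitely many neighbors, let $g$ be the number of these neighbors using $s$ minus the number using $s'$. We can attach anchors to her so that, whatever the original neighbors use:
\begin{itemize}
\item all her best replies lie in $\{s,s'\}$;
\item $s$ is her unique best reply if $g<\theta$, and $s'$ is her unique best reply if $g>\theta$;
\item if $g=\theta$, then $s$ is a best reply, and it is the only one provided some third identity is not equidistant from $s$ and $s'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varphi(y)=\|s-y\|^2-\|s'-y\|^2$, so $\varphi(s')=-\varphi(s)=\|s-s'\|^2$. We will choose positive integer weights with $w_s=w_{s'}<w_y$ for all $y\notin\{s,s'\}$, and an integer $j$. Attach $Bw_y$ anchors with each label $y$. Add $|\theta+j|$ more at $s$ or at $s'$, so that $n(s)-n(s')=g-\theta-j$. For large $B$, \eqref{block} rules out every third identity.

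If $\varphi$ vanishes outside $\{s,s'\}$, take any such weights and $j=0$. With $k$ her final degree, \eqref{diff} gives
\[
c(s)-c(s')=\bigl(\lambda-\|s-s'\|^2/k\bigr)(g-\theta),
\]
and the first factor is positive for large $B$.

Otherwise the average $\bar\varphi=\sum_y w_y\varphi(y)/\sum_y w_y$ is not constant on the convex set of admissible real weights. Indeed, if it always equalled $\kappa$, varying $w_s=w_{s'}$ would give $\kappa=0$, and varying any other $w_y$ would give $\varphi(y)=0$. By continuity we can choose rational weights, and hence integer weights, with $\bar\varphi\notin\lambda\mathbb Z$. Take $j=\lceil\bar\varphi/\lambda\rceil$. As $B\to\infty$,
\[
c(s)-c(s')\longrightarrow\lambda(g-\theta)+(\bar\varphi-j\lambda)
\]
for each of the finitely many choices of the original neighbors. The last term lies in $(-\lambda,0)$, so any large $B$ works.
\end{proof}

We call such a person an $(s,s',\theta)$-\emph{switch}.

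\begin{lemma}[Entourages]\label{ent}
If $0<\lambda<\lambda^*$, there is an entourage for some pair of identities.
\end{lemma}
\begin{proof}
If $\lambda<1$, one person adjacent only to the port suffices. Copying the port costs her $\lambda$, and anything else costs at least $1$. We may therefore assume $1\le\lambda<\lambda^*$, which implies $D\ge3$.

\medskip\noindent\emph{Case 1: $S\ne\{0,1,2\}$.} The identities
\[
o=(0,\dots,0),\quad p=(1,0,\dots,0),\quad t=(L,\dots,L),\quad q=t-p
\]
are distinct. Put $\psi(y)=\|t-y\|^2-\|p-y\|^2$, so that
\[
\psi(o)=D-1,\qquad \psi(q)=1-(L-2)^2-(d-1)L^2.
\]
If $S=\{0,1,2,3\}$, then $\psi(q)=0$ and we set $\chi=1$. Otherwise $\psi(q)<0$ and we set $\chi=0$. In both cases,
\begin{equation}\label{window}
\psi(q)<\chi\lambda\qquad\text{and}\qquad(\chi+1)\lambda<\psi(o).
\end{equation}

Form a complete tripartite graph whose parts are the port, $m$ \emph{contrarians} and $m+1$ \emph{followers}, where $m$ is large. Give each follower $\chi$ anchors at $p$, and $R$ anchors at every identity outside $\{p,t\}$. Make each contrarian an $(o,q,0)$-switch. Since $t$ is not equidistant from $o$ and $q$, contrarians always have unique best replies.

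Let the port use $o$ or $p$. In any solution the contrarians use $o$ or $q$. No neighbor of a follower then uses $t$, so by \eqref{block} the followers use $p$ or $t$. It follows that the contrarians all use $q$ if the port uses $o$, and all use $o$ if the port uses $p$. By \eqref{diff}, as $m\to\infty$ a follower's cost difference satisfies
\[
c(t)-c(p)\longrightarrow
\begin{cases}\psi(q)-\chi\lambda&\text{if the port uses }o,\\
\psi(o)-(\chi+1)\lambda&\text{if the port uses }p.\end{cases}
\]
By \eqref{window}, for large $m$ her unique best reply is $t$ in the first case and $p$ in the second. The two profiles just described are therefore solutions, and are the only ones.

Among the port's neighbors, users of $p$ outnumber users of $o$ by $(m+1)-m=1$ when the port uses $p$. The difference is $0$ when the port uses $o$. This is an entourage for $p,o$.

\medskip\noindent\emph{Case 2: $S=\{0,1,2\}$ and $\lambda=1$.} Join one person to the port and to two anchors at $1$. If the port uses $0$, her costs at $0,1,2$ are $13/9$, $19/9$, $16/9$, so she copies it. By reflection she also copies $2$. This is an entourage for $0,2$.

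\medskip\noindent\emph{Case 3: $S=\{0,1,2\}$ and $1<\lambda<3/2$.} Choose $m\ge1$ so that $k=3m+8$ satisfies
\[
1+8/k<\lambda<3/2-2/k.
\]
Then choose positive integers $F$ and $j$ with $\rho=\bigl(\frac F{F+2}\bigr)^2\frac{m+1}m>1$ and $\rho^j>6$.

Arrange people in layers, with the port preceding the first layer and following the last. A person's \emph{inputs} and \emph{outputs} are her neighbors in the preceding and following layers; all edges are undirected. Each layer is assigned a pair of identities, called low and high. The port's pair is $\{1,2\}$.
\[
\begin{array}{l|c|c|c}
\text{Layer}&\text{Pair}&\text{Inputs each}&\text{Outputs each}\\\hline
\text{First}&\{1,2\}&1&1\\\hline
&\{0,2\}&F+2&F\\
\text{Block, repeated $j$ times}&\{1,2\}&F+2&F\\
&\{0,1\}&m&m+1\\\hline
\text{Last}&\{0,2\}&3&1
\end{array}
\]
If the first layer has $E$ people, counting edges makes every layer's size a fixed rational multiple of $E$. Choose $E$ so that all sizes are integers exceeding every degree in the table. To join consecutive layers, let the people of one layer take turns claiming consecutive outputs, going cyclically around the next layer. The last layer has $E'=E\rho^j/3>2E$ people.

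Give each person with pair $\{0,1\}$ two anchors at $1$ and $m+5$ anchors at $2$, so her degree is $k$. Make everyone else in the layers a $(\text{low},\text{high},\theta)$-switch, with $\theta$ chosen below. Let the port use $1$ or $2$. In any solution the switches stay in their pairs. A person with pair $\{0,1\}$ then has $n(0)\le m+1$ and $n(2)\ge m+5$. Since $R\le4$, she also stays in her pair.

Such a person has $c(1)-c(0)=\lambda(n(1)-n(0))+1-2\mu$. Moving one of her outputs from $2$ to $0$ changes this by $4/k-\lambda<0$. Taking the extreme choices of her outputs gives
\begin{align*}
c(1)-c(0)&\ge\lambda-1-8/k>0&&\text{if all her inputs use }1,\\
c(1)-c(0)&\le2\lambda-3+4/k<0&&\text{if all her inputs use }2.
\end{align*}
So she is low if all her inputs are low, and high if they are all high.

Now consider the count $g$ of a switch when one neighbor moves from high to low. It rises by $2$ if their pairs agree, rises by $1$ if exactly one of the pairs is $\{0,2\}$, and otherwise falls by $1$. Hence the least value of $g$ with all inputs low exceeds the greatest value $g_0$ with all inputs high. The gap is $1$ in the first layer and $2$ in the other switch layers. Set $\theta=g_0$ in the first layer, where best replies are unique because $0$ is not equidistant from $1$ and $2$. Set $\theta=g_0+1$ elsewhere. Each switch is then high if all her inputs are low, and low if they are all high.

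These best replies are unique, and they do not depend on how the outputs choose within their pairs. The port therefore determines exactly one solution, layer by layer. There are $2j+2$ switch layers, so the last layer is low exactly when the port is low, and the first layer does the opposite. Among the port's neighbors, the number using $1$ minus the number using $2$ is thus $-E$ when the port uses $1$, and $E-E'<-E$ when it uses $2$. This is an entourage for $1,2$.
\end{proof}

\begin{lemma}[Tests]\label{test}
Suppose there is an entourage for $s,s'$, and put $v(x)=\mathbf 1[x=s]-\mathbf 1[x=s']$. For all integers $0\le b\le3$ and $|\kappa|\le3$, some module with $b$ ports is solvable at $z$ exactly when $\sum_{l=1}^b v(z_l)\le\kappa$. The same holds with $\ge$ in place of $\le$. In particular, some module with no ports is unsolvable.
\end{lemma}
\begin{proof}
Take seven copies of the entourage and merge their ports into one interior person. Consider the number of her neighbors in the copies who use $s$ minus the number who use $s'$. Let $G$ be its value when she uses $s$ and the copies are solved. When she uses $s'$ and the copies are solved, it is at most $G-7$.

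Join her to $b$ new ports and make her an $(s,s',G+\kappa)$-switch. Write $Y=\sum_l v(z_l)$. There is a solution in which she uses $s$ exactly when $G+Y\le G+\kappa$. There is none in which she uses $s'$, because $G-7+Y<G+\kappa$. No other identity is ever a best reply for her.

Exchanging $s$ with $s'$, and $\kappa$ with $-\kappa$, gives the reverse inequality. For the last assertion, take $b=0$ and $\kappa=-1$.
\end{proof}

\begin{lemma}[Removing anchors]\label{remove}
For every module $H$ there is a module $\widehat H$ with the same ports and no anchors such that:
\begin{enumerate}
\item[(i)] if $H$ is solvable at $z$, then so is $\widehat H$;
\item[(ii)] if $\widehat H$ is solvable at $z$, then $H$ is solvable at $\sigma(z)$ for some permutation $\sigma$ of $S$, applied to each port identity.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Permuted labels.} For a permutation $\pi$ of $S$ and a module $K$, let $\pi K$ be obtained by applying $\pi$ to every anchor label. Call $\pi$ \emph{harmless} if $\pi K$ is solvable for every solvable module $K$ without ports. Harmless permutations are closed under composition, and hence under inversion because $S$ is finite.

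For each $\pi$ that is not harmless, choose a solvable module $K_\pi$ without ports such that $\pi K_\pi$ is unsolvable. Let $H'$ be the disjoint union of $H$ and these finitely many modules. Then $H'$ is solvable at $z$ whenever $H$ is. Conversely,
\begin{equation}\label{perm}
\pi H'\text{ is solvable at }z\quad\Longrightarrow\quad H\text{ is solvable at }\pi^{-1}(z).
\end{equation}
Indeed, $\pi$ must be harmless, since otherwise $\pi H'$ contains $\pi K_\pi$. Now regard the ports of $\pi H$ as anchors with labels $z$, and apply the harmless permutation $\pi^{-1}$.

By adding isolated anchors, we may assume that $H'$ has exactly $A\ge1$ anchors with each label.

\emph{Step 2: Placing the anchors in a clique.} Take a clique of $Mn$ people, divided into blocks $V_x$ $(x\in S)$ of size $n$. A \emph{placement} maps the anchors of $H'$ injectively into the clique, sending those with label $x$ into $V_x$. An assignment of identities to the clique is \emph{balanced} if no identity has more than $(1+\frac1{3M})n$ users. A placement \emph{fits} an assignment if, for some permutation $\pi$, each anchor with label $x$ goes to a person using $\pi(x)$.

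We claim that for all large $n$ there is a list of placements such that each person occurs in at most $\sqrt n$ of them, and each balanced assignment is fitted by one of them.

Fix a balanced assignment. Call an identity \emph{common} in a block if at least $n/(2M^2)$ members of the block use it. Take any $j$ blocks, and let $j'$ be the number of identities that are common in at least one of them. Counting the members of these blocks gives
\[
jn\le j'\Bigl(1+\frac1{3M}\Bigr)n+M^2\frac n{2M^2}<(j'+1)n,
\]
so $j'\ge j$. By Hall's theorem, there is a permutation $\pi$ with $\pi(x)$ common in $V_x$ for every $x$. For $n\ge4M^2A$, a uniformly random placement therefore fits with probability at least $\delta=(4M^2)^{-MA}$.

Fix an integer $C>(M\ln M)/\delta$ and draw $Cn$ placements independently. The probability that some balanced assignment is fitted by none is at most $M^{Mn}e^{-\delta Cn}$. With $u=\lceil\sqrt n\,\rceil$, the probability that some person occurs at least $u$ times is at most
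\[
Mn\binom{Cn}{u}\Bigl(\frac An\Bigr)^{u}\le Mn\,\frac{(CA)^u}{u!}.
\]
Both bounds tend to zero, which proves the claim.

\emph{Step 3: Assembly.} For each placement in the list, attach a fresh copy of $H'$, identifying its anchors with their images in the clique. All copies share the ports, and all clique members are interior people. Each clique member has at most $B_0=|H'|\,u$ neighbors in the copies, where $|H'|$ is the number of vertices of $H'$. Give each clique member ballast of size $B_0+R$. This defines $\widehat H$. A clique member has at most
\[
B_1=B_0+(M-1)(B_0+R)=O(\sqrt n)
\]
neighbors outside the clique. Take $n$ large enough that $B_1+R\le n/(3M)$.

For (i), let everyone in $V_x$ use $x$, solve each copy of $H'$, and put all ballast in its resting state. A member $i$ of $V_x$ has $n_i(x)\le n-1+B_0$, and $n_i(y)\ge n+B_0+R$ for $y\ne x$. By \eqref{block} she best replies, so this is a solution.

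For (ii), take any solution of $\widehat H$ at $z$. Some identity has at most $n$ users in the clique. By \eqref{block}, no identity can then have more than $n+B_1+R$ users there. The assignment is therefore balanced, and some listed placement fits it, say with permutation $\pi$. The corresponding copy gives a solution of $\pi H'$ at $z$. Now apply \eqref{perm}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{conv}}
If $\lambda=0$, then by \eqref{diff} every better reply lowers $\sum_{ij}\|x_i-x_j\|^2$. If $\lambda\ge D$, every better reply lowers $(P_1,P_2)$ by Lemma~\ref{safe}. In both cases all sequences of better replies are finite.

If $\lambda\ge\lambda^*$, follow safe better replies for as long as possible. By Lemma~\ref{safe}, this process stops, and it stops at an equilibrium. With $N$ people, each of these terminating sequences has length less than $M^N$. From any history, random better-reply dynamics thus reach an equilibrium within $M^N$ steps with probability at least $\varepsilon^{M^N}$, so they converge almost surely.

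Finally, let $0<\lambda<D$ and let $s,s'$ be opposite corners of $S$. Join two people and make the first an $(s,s',0)$-switch. Treat her anchors as ordinary people who are never selected to move, and start both people at $s$. Whenever the two share one of these corners, the first improves by moving to the other. The second then improves by following, which lowers her cost from $D$ to $\lambda$. This gives an infinite sequence of better replies.\qed

\subsubsection*{Proof of Theorem~\ref{hard}}
For bounded degree, best replies are given by a finite table. The problem is therefore in NP, even if $\lambda$ is irrational.

Take $s,s'$ from Lemma~\ref{ent}, and $v$ as in Lemma~\ref{test}. Let $s_0$ be a third identity if $M\ge3$, and let $s_0=s'$ if $M=2$. For $b\in\{1,2,3\}$, build a module $H_b$ with two \emph{reference ports} and $b$ \emph{choice ports}, whose identities we denote $z_1,\dots,z_b$. Attach modules from Lemma~\ref{test} to these ports to impose the following conditions:
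\begin{itemize}
\item $v\ge1$ at each reference port;
\item if $M\ge3$, then $v(z_l)\ge0$ for each $l$, and $\sum_l v(z_l)=1$;
\item if $M=2$, then $\sum_l v(z_l)=2-b$.
\end{itemize}
These conditions force both reference ports and exactly one choice port to use $s$. By Lemma~\ref{remove}, the anchor-free module $\widehat H_b$ has two properties.
\begin{enumerate}
\item[(A)] It is solvable if both reference ports and one choice port use $s$, and the other choice ports use $s_0$.
\item[(B)] If it is solvable, the reference ports agree, and exactly one choice port agrees with them.
\end{enumerate}
These three modules depend only on $d$, $L$ and $\lambda$.

Consider an instance of Exact Cover by 3-Sets on $\{1,\dots,m\}$ in which element $e$ lies in $b_e\le3$ sets. We may assume $b_e\ge1$. Create one person for each set, and reference people $a_0,\dots,a_m$. For each $e$, attach a copy of $\widehat H_{b_e}$ whose reference ports are $a_{e-1},a_e$ and whose choice ports are the people for the sets containing $e$. Each set person and each reference person belongs to at most three copies, so her degree is at most a constant $B$. Give her ballast of size $B+R$. The resulting network has bounded degree and can be built in polynomial time.

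Given an exact cover, assign $s$ to its sets and to the reference people, and assign $s_0$ to the other sets. Solve the copies using (A), and put the added ballast in its resting state. By \eqref{block}, this is an equilibrium.

Conversely, in any equilibrium, (B) shows that all reference people use the same identity. It also shows that each element lies in exactly one set whose person uses that identity. These sets form an exact cover.\qed

\end{document}
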